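\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,natbib,geometry,algorithm}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\FDP}{\mathrm{FDP}}
\newcommand{\FDR}{\mathrm{FDR}}
\newcommand{\eps}{\varepsilon}
\newcommand{\wh}{\widehat}
\newcommand{\done}{\hfill$\square$\medskip}

\begin{document}
\title{A Short Proof of False Discovery Rate Control for Data Splitting}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Data splitting selects features by comparing the two tails of a collection of mirror statistics. Dai, Lin, Xing and Liu showed that single and multiple data splitting (DS and MDS) asymptotically control the false discovery rate (FDR) in linear and Gaussian graphical models. This paper gives a short proof of their theorem. We compare the positive null count with $1+\eps$ times the negative null count. The extra factor creates a drift, and one union bound then shows that the largest excess over all thresholds has an exponential tail that does not depend on the dimension. Both models follow from this estimate, and MDS needs only a further counting argument. We also recover the statement that DS has asymptotic power one. The same statement for MDS is false; we give a counterexample and a one-line repair of the algorithm.
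\end{abstract}

\section{Introduction}
\subsection{Background for FDR control with mirror statistics}
A response often depends on only a few of the $p$ features recorded with it. Let $S_1$ index the $p_1$ relevant features and $S_0$ the $p_0$ null ones. If a procedure selects $R$ features, of which $V$ are null, its false discovery proportion is $\FDP=V/(R\vee1)$, and $\FDR=\E[\FDP]$ \citep{BH}. Its power is the expected fraction of $S_1$ that it selects.

The knockoff filter \citep{BC} estimates $V$ from the negative tail of a set of signed statistics. Its null signs are conditionally independent fair coins, which permits a martingale analysis. Under that property, \citet{KR} bound the false discoveries at all thresholds by a multiple of the negative count plus a constant. Under the same property, \citet{WLZ} bound the FDP by the nominal level plus the imbalance of the null tails divided by $R$, and obtain an exponential inequality.

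The mirror statistics of \citet{DLXL} have dependent null signs, and \citet{Zhang} shows that dependence can make such thresholds fail badly. The asymptotic proofs that we know for dependent signs rest on uniform convergence of the two empirical tails. This is the method of \citet{XZL} and \citet{DLXL}, and it is still the one followed by \citet{GLL}. \citet{DGSZ} prove a ratio version for a closely related filter, allowing non-Gaussian noise.

\subsection{Motivations and main contributions}
The main theorem of \citet{DLXL}, announced in their abstract, consists of their Propositions 5 and 7: DS and MDS control the FDR in linear and Gaussian graphical models.\footnote{All numbering and all comments refer to the arXiv text.} The proof passes through three other propositions and seven lemmas. It uses a uniform law of large numbers, three ratio processes, Mehler's expansion for linear models, Lipschitz smoothing and Gaussian concentration for graphs, and two regimes of ranking consistency for MDS. Our contributions are as follows.
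\begin{itemize}
\item We replace the probabilistic steps just listed by one union bound (Proposition \ref{p:excess}). It does not need to locate the cutoff or to estimate the tails near it.
\item We replace the analysis of MDS by a deterministic inequality (Proposition \ref{p:mds}). It covers sparse and non-sparse models together and accounts for ties.
\item We deduce the main theorem (Propositions \ref{p:linear} and \ref{p:graph}) without the original condition $\log p=o(n^\xi)$, $\xi<1$. For DS on graphs, a diverging average degree suffices in place of a minimum degree much larger than $\log p$.
\item We identify what cannot be proved as printed. The condition $p_1\to\infty$, used in the original proof but absent from the statement, cannot be dropped. MDS need not have power one. The auxiliary model-free result also needs an added hypothesis.
\end{itemize}
No result of \citet{DLXL} is used, and the required facts about the Lasso are proved here. We import only Bernstein's inequality and a standard deviation bound for random matrices, both in the Lasso step.

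Section \ref{s:general} describes the procedures and states the two general bounds. Section \ref{s:models} states the main theorem, Section \ref{s:examples} gives the counterexamples, and Section \ref{s:end} concludes. Complete proofs are in the Supplementary Materials.

\section{Data Splitting and Excess False Discoveries}\label{s:general}
\subsection{Single data splitting}
Fix a level $q\in(0,1)$. Let $f(u,v)\ge0$ be nondecreasing in each argument and increase strictly when both arguments increase. Examples are $2\min(u,v)$, $uv$ and $u+v$. Algorithm \ref{a:ds} is the DS procedure of \citet{DLXL}.

\begin{algorithm}[ht]
\caption{Single data splitting (DS)}\label{a:ds}
\begin{enumerate}
\item Divide the sample in two, independently of the data. Compute estimates $\wh\beta^{(1)}$ and $\wh\beta^{(2)}$ from the two parts.
\item Form the mirror statistics $M_j=\mathrm{sign}(\wh\beta^{(1)}_j\wh\beta^{(2)}_j)\,f(|\wh\beta^{(1)}_j|,|\wh\beta^{(2)}_j|)$.
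\item Let $\tau$ be the least $t\ge0$ with $\#\{j:M_j<-t\}\le q\,\#\{j:M_j>t\}$. Return $\wh S=\{j:M_j>\tau\}$.
\end{enumerate}
\end{algorithm}

Write $V_\pm(t)=\#\{j\in S_0:\pm M_j>t\}$. For $\eps\in(0,1)$ define the \emph{excess}
\[
D_\eps=\sup_{t\ge0}\big\{V_+(t)-(1+\eps)V_-(t)\big\}\ \ge0.
\]
DS has $V=V_+(\tau)$ and $V_-(\tau)\le qR$. Therefore it always satisfies
\begin{equation}\label{e:key}
V\le(1+\eps)qR+D_\eps.
\end{equation}
It remains to bound $D_\eps$, which involves only the null statistics.

\begin{assumption}\label{as:sym}
(Symmetry) For each $j\in S_0$, $M_j$ and $-M_j$ have the same distribution.
\end{assumption}

\begin{assumption}\label{as:weak}
(Weak dependence) For some $c>0$ and $\alpha\in(0,2)$, the variance of $\#\{j\in S_0:M_j>t\}$ is at most $cp_0^\alpha$ for every real $t$.
\end{assumption}

\begin{proposition}\label{p:excess}
Let Assumption \ref{as:sym} hold, and let $\eps\in(0,1)$.
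\begin{enumerate}
\item[(a)] Suppose each null $M_j$ is a fixed function of $Z_j$, where $Z$ is a centered Gaussian vector with unit variances and covariance $\Gamma\preceq KI$. Then $\E\exp(c_\eps D_\eps)\le C_\eps$, for positive constants that depend only on $\eps$ and $K$.
\item[(b)] Suppose instead that Assumption \ref{as:weak} holds. Then $D_\eps=O_p(p_0^{\alpha/2})$. Consequently, if $R/p_0^{\alpha/2}\to\infty$ in probability, then $\FDP\le q+o_p(1)$ and $\limsup\FDR\le q$.
\end{enumerate}
\end{proposition}

Only part (a) is needed for the main theorem. With \eqref{e:key}, it is an analogue for dependent signs of the bound of \citet{KR}. The proof groups thresholds by their expected null count, as in the Glivenko--Cantelli argument of \citet{DLXL}. The difference is that the factor $1+\eps$ makes the contributions of the groups summable, however many there are.

\begin{remark}\label{r:free}
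Part (b) is a corrected form of the model-free Proposition 2 of \citet{DLXL}. Their proof uses that, with high probability, $\tau$ lies below a constant $t$ and the denominator $\#\{j:M_j>t\}/p_0$ stays away from zero. These two properties make $R$ at least of order $p_0$, which is more than (b) requires. The printed hypotheses do not imply them; see Section \ref{s:examples}.
\end{remark}

\subsection{Multiple data splitting}
Algorithm \ref{a:mds} is the MDS procedure of \citet{DLXL}. We write MDS$^+$ for the variant that agrees with MDS unless MDS selects nothing, in which case it returns the features selected in every split.

\begin{algorithm}[ht]
\caption{Multiple data splitting (MDS)}\label{a:mds}
\begin{enumerate}
\item Run DS on $m$ random splits, obtaining $\wh S_{[1]},\dots,\wh S_{[m]}$.
\item Compute the inclusion rates $I_j=m^{-1}\sum_{i=1}^m\mathbf 1(j\in\wh S_{[i]})/(|\wh S_{[i]}|\vee1)$. Order them as $I_{(1)}\le\dots\le I_{(p)}$, and put $I_{(0)}=0$.
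\item Let $\ell\ge0$ be maximal with $I_{(1)}+\dots+I_{(\ell)}\le q$. Return $\{j:I_j>I_{(\ell)}\}$.
\end{enumerate}
\end{algorithm}

\begin{proposition}\label{p:mds}
Let $p_1\ge1$. Suppose every $\wh S_{[i]}$ contains $S_1$ and has at most $qp_1/2$ elements outside a common set $T$. Let $w$ be the average FDP of these $m$ sets. Then the output of MDS is empty or contains $S_1$, and
\[
\FDP_{\mathrm{MDS}}\le\frac1{p_1}+\frac{2|T|}{qp_1}(w-q)_+.
\]
The output of MDS$^+$ contains $S_1$, and its FDP is at most $\max(\FDP_{\mathrm{MDS}},w)$.
\end{proposition}

\section{Specializations to Linear and Graphical Models}\label{s:models}
Both models use the Lasso + OLS procedure on halves of size $N=n/2$. The estimate $\wh\beta^{(1)}$ minimizes $\|y^{(1)}-X^{(1)}\beta\|_2^2/(2N)+\lambda\|\beta\|_1$. The estimate $\wh\beta^{(2)}$ is the least squares fit to the second half, restricted to the support $\mathcal L$ of $\wh\beta^{(1)}$.

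The original statements leave $\lambda$ and $m$ unspecified. We fix constants $\kappa\ge2$ and $\nu\ge0$ and take
\[
\lambda=A\sqrt{\log p/n},\qquad 1\le m\le p^\nu,
\]
where $A$ is any constant above a sufficiently large $A_0(q,\kappa,\nu)$.

\subsection{Linear models}
Let $y=X\beta^\star+\zeta$ and $S_1=\{j:\beta_j^\star\ne0\}$. The rows of $X$ are i.i.d.\ and centered, with covariance $\Sigma$. The noise $\zeta\sim N(0,\sigma^2I_n)$ is independent of $X$, with $0<\sigma\le\kappa$. The conditions below are those of \citet{DLXL}.

\begin{assumption}\label{as:lin}\mbox{}
\begin{enumerate}
\item (Signal strength) $\min_{j\in S_1}|\beta^\star_j|\gg\sqrt{p_1\log p/n}$.
\item (Regularity) The eigenvalues of $\Sigma$ lie in $[1/\kappa,\kappa]$.
\item (Tails) The rows of $X\Sigma^{-1/2}$ have sub-Gaussian norm at most $\kappa$.
\item (Sparsity) $p_1\log p=o(n)$.
\end{enumerate}
\end{assumption}

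\begin{proposition}\label{p:linear}
Let Assumption \ref{as:lin} hold and $p_1\to\infty$. Then DS, MDS and MDS$^+$ all satisfy
\[
\FDP\le q+o_p(1)\qquad\text{and}\qquad\limsup\FDR\le q.
\]
With probability tending to one, DS and MDS$^+$ select every relevant feature. In particular, their power tends to one.
\end{proposition}

\begin{remark}
The original proof for MDS works with the limiting rates as $m\to\infty$, and in sparse models it runs DS at a level below $q$. We analyze Algorithm \ref{a:mds} itself, at level $q$, and do not treat that limit. Values of $m$ beyond a power of $p$ are covered if $\log p$ is replaced by $\log(mp)$ in $\lambda$ and in the assumptions.
\end{remark}

\subsection{Gaussian graphical models}
Now let the rows of $X$ be i.i.d.\ $N(0,\Sigma)$ and put $\Lambda=\Sigma^{-1}$. The edge set $E$ consists of the pairs $\{j,k\}$, $j\ne k$, with $\Lambda_{jk}\ne0$. Let $s_j$ be the degree of vertex $j$ and $s_{\max}=\max_js_j$. Each variable is regressed on the others by DS, MDS or MDS$^+$ at level $q/2$. An edge enters $\wh E$ if either endpoint selects the other, as in \citet{MB}. FDP and power now refer to edges.

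\begin{assumption}\label{as:graph}\mbox{}
\begin{enumerate}
\item (Regularity) The eigenvalues of $\Sigma$ lie in $[1/\kappa,\kappa]$.
\item (Sparsity) $s_{\max}\log p=o(n)$.
\item (Signal strength) $\min_{\{j,k\}\in E}|\Lambda_{jk}|\gg\sqrt{s_{\max}\log p/n}$.
\end{enumerate}
\end{assumption}

\begin{proposition}\label{p:graph}
Let Assumption \ref{as:graph} hold and $\min_js_j/\log p\to\infty$. Then DS, MDS and MDS$^+$ all satisfy $\FDP\le q+o_p(1)$ and $\limsup\FDR\le q$, and the power of DS and MDS$^+$ tends to one. For DS, the condition on the minimum degree can be weakened to $|E|/p\to\infty$.
\end{proposition}

\section{Illustrative Counterexamples}\label{s:examples}
The following examples explain the three corrections to the printed statements. The first two use the population Lasso $b$ and the set $T$ from the proof of Lemma \ref{l:lasso} below.

\begin{enumerate}
\item \textbf{MDS need not have power one.} The inclusion rates sum to at most one, so $\ell\ge\lfloor qp\rfloor$. Assumption \ref{as:lin} allows $p_1=p-1$. The power of MDS is then at most $1-q+o(1)$, for every $\lambda$ and every $m$, including $m=\infty$.

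The failure also occurs in sparse models. If $\Sigma=I$, then $T=S_1$, so $w\le q/4$ with probability tending to one. The relevant features share the largest rate, which is at most $1/p_1$. Hence $\ell>p_0$, and MDS selects nothing.

\item \textbf{The condition $p_1\to\infty$ cannot be dropped.} Take standard Gaussian features with $\Sigma_{13}=\Sigma_{23}=3/5$ and all other pairs uncorrelated. Let $\beta^\star=(1,1,0,\dots,0)$. Then $b=\beta^\star-(\lambda/7)(10,10,-5,0,\dots,0)$, because this vector satisfies $\Sigma(\beta^\star-b)=\lambda(1,1,1,0,\dots,0)$. For large $A$, Lemma \ref{l:lasso} and \eqref{e:delta} give $\mathcal L=\{1,2,3\}$ with probability tending to one. The null statistic $M_3$ is positive half of the time, and DS then selects all three features. Thus $\FDR\to1/6$, even when $q<1/6$.

\item \textbf{The model-free result needs enough discoveries.} Let $\alpha\in[1,2)$ and $r=\lceil p_0^{\alpha/2}\rceil$. Let $r$ null statistics equal one variable, uniform on $[-3,-2]\cup[2,3]$. Independently, let the other nulls be i.i.d.\ uniform on $[-1,1]$, and let $p_1=r$ relevant statistics be uniform on $[4,5]$. These are mirror statistics for $f(u,v)=uv$ and $\wh\beta^{(1)}_j=1$.

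All printed hypotheses of the original Proposition 2 hold. The statistics are continuous and satisfy Assumptions \ref{as:sym} and \ref{as:weak}, their variances are bounded above and below, and the fixed threshold $3$ has FDP zero. Yet when the common variable is positive, $\tau\le1$ and $\FDP\ge1/2$. So $\FDR\ge1/4$ for every $q$. Since $R\ge r$, the scale $p_0^{\alpha/2}$ in Proposition \ref{p:excess}(b) is sharp for these $\alpha$. \citet{Zhang} uses positive null blocks in a similar way.
\end{enumerate}

\section{Concluding Remarks}\label{s:end}
FDR control does not require the two null tails to agree. It is enough that the positive tail exceed a slightly inflated negative tail by an amount that is small compared with the number of discoveries. For well-conditioned least squares estimates, this amount is bounded in probability.

Two directions remain. One is to treat a cross-validated penalty, for which only Lemma \ref{l:lasso} would need replacing. The other is to analyze MDS with weak signals, when individual splits miss some relevant features.

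\begin{thebibliography}{99}
\bibitem[Barber and Cand\`es(2015)]{BC}
Barber, R.~F. and E.~J. Cand\`es (2015). Controlling the false discovery rate via knockoffs. \emph{The Annals of Statistics} 43, 2055--2085.

\bibitem[Benjamini and Hochberg(1995)]{BH}
Benjamini, Y. and Y.~Hochberg (1995). Controlling the false discovery rate: a practical and powerful approach to multiple testing. \emph{Journal of the Royal Statistical Society, Series B} 57, 289--300.

\bibitem[Bickel et~al.(2009)]{BRT}
Bickel, P.~J., Y.~Ritov, and A.~B. Tsybakov (2009). Simultaneous analysis of Lasso and Dantzig selector. \emph{The Annals of Statistics} 37, 1705--1732.

\bibitem[Chen et~al.(2015)]{CDP}
Chen, W.-K., N.~Dafnis, and G.~Paouris (2015). Improved H\"older and reverse H\"older inequalities for Gaussian random vectors. \emph{Advances in Mathematics} 280, 643--689. arXiv:1306.2410.

\bibitem[Dai et~al.(2020)]{DLXL}
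Dai, C., B.~Lin, X.~Xing, and J.~S. Liu (2020). False discovery rate control via data splitting. arXiv:2002.08542.

\bibitem[Du et~al.(2020)]{DGSZ}
Du, L., X.~Guo, W.~Sun, and C.~Zou (2020). False discovery rate control under general dependence by symmetrized data aggregation. arXiv:2002.11992.

\bibitem[Guo et~al.(2026)]{GLL}
Guo, Y., B.~Lin, and J.~S. Liu (2026). PRADAS: prior-assisted data splitting for false discovery rate control. arXiv:2604.19517.

\bibitem[Katsevich and Ramdas(2020)]{KR}
Katsevich, E. and A.~Ramdas (2020). Simultaneous high-probability bounds on the false discovery proportion in structured, regression and online settings. \emph{The Annals of Statistics} 48, 3465--3487.

\bibitem[Liaw et~al.(2017)]{LMPV}
Liaw, C., A.~Mehrabian, Y.~Plan, and R.~Vershynin (2017). A simple tool for bounding the deviation of random matrices on geometric sets. In \emph{Geometric Aspects of Functional Analysis}, Lecture Notes in Mathematics 2169, 277--299. Theorem numbers as in arXiv:1603.00897.

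\bibitem[Meinshausen and B\"uhlmann(2006)]{MB}
Meinshausen, N. and P.~B\"uhlmann (2006). High-dimensional graphs and variable selection with the Lasso. \emph{The Annals of Statistics} 34, 1436--1462.

\bibitem[van de Geer(2018)]{vdG}
van de Geer, S. (2018). On tight bounds for the Lasso. arXiv:1804.00989.

\bibitem[Wang et~al.(2024)]{WLZ}
Wang, L., Y.~Lin, and H.~Zhao (2024). False discovery rate control via data splitting for testing-after-clustering. arXiv:2410.06451.

\bibitem[Xing et~al.(2019)]{XZL}
Xing, X., Z.~Zhao, and J.~S. Liu (2019). Controlling false discovery rate using Gaussian mirrors. arXiv:1911.09761.

\bibitem[Zhang(2026)]{Zhang}
Zhang, X. (2026). Mirror and knockoff+ thresholds under dependence. arXiv:2607.17084.
\end{thebibliography}

\section{Supplementary Materials}
\subsection{Proofs}
Since $\FDP\le1$, the bound $\FDP\le q+o_p(1)$ implies $\limsup\FDR\le q$. We therefore prove only the former.

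\subsubsection{Proof of Proposition \ref{p:excess}}
The following inequality is a case of Theorem 1(i) of \citet{CDP}. We include the usual semigroup proof, in martingale form.

\begin{lemma}\label{l:holder}
Let $Z$ be as in Proposition \ref{p:excess}(a), and let the measurable functions $g_j$ be bounded between positive constants. Then $\E\prod_jg_j(Z_j)^{1/K}\le\prod_j\big(\E g_j(Z_j)\big)^{1/K}$.
\end{lemma}

\noindent\textit{Proof of Lemma \ref{l:holder}.}
Write $Z=B(1)$ for a Brownian motion $B$ with covariance $\Gamma$. The positive martingale $H_j(t)=\E[g_j(Z_j)\mid B_j(t)]$ satisfies $dH_j=H_ju_j\,dB_j$ for an adapted process $u_j$. By It\^o's formula, $Y=\prod_jH_j^{1/K}$ has drift
\[
\frac{Y}{2K^2}\big(u^\top\Gamma u-K\|u\|_2^2\big)\le0.
\]
As $Y$ is bounded, $\E Y(1)\le Y(0)$. \done

\noindent\textit{Proof of Proposition \ref{p:excess}.}
By symmetry, $V_+(t)$ and $V_-(t)$ have the same mean $G(t)$. Fix $h>0$. For each integer $k\ge0$ such that the interval $J_k=\{t\ge0:kh\le G(t)<(k+1)h\}$ is nonempty, put
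\[
U_k=\sup_{t\in J_k}V_+(t),\qquad L_k=\inf_{t\in J_k}V_-(t),\qquad W_k=U_k-(1+\eps)L_k.
\]
The supremum and infimum are monotone limits along nonrandom sequences in $J_k$. Thus $U_k$ counts the null statistics in a fixed subset of $(0,\infty)$, $L_k$ counts those in a fixed subset of $(-\infty,0)$, and
\begin{equation}\label{e:slice}
D_\eps\le\max_kW_k,\qquad\E U_k\le(k+1)h,\qquad\E L_k\ge kh.
\end{equation}

(a) Take $h=1$. The function $\gamma(\theta)=2-e^\theta-e^{-(1+\eps)\theta}$ has $\gamma(0)=0$ and $\gamma'(0)=\eps$. So we can fix $\theta\in(0,1)$ with $\gamma=\gamma(\theta)>0$. Each null $j$ contributes $1$, $-(1+\eps)$ or $0$ to $W_k$, according to the value of $Z_j$. Lemma \ref{l:holder}, the inequality $1+x\le e^x$ and \eqref{e:slice} give
\[
\E e^{\theta W_k/K}\le\exp\Big\{\frac{(e^\theta-1)\E U_k-(1-e^{-(1+\eps)\theta})\E L_k}{K}\Big\}\le e^{(2-\gamma k)/K}.
\]
Summing over $k$ yields $\E e^{\theta D_\eps/K}\le e^{2/K}/(1-e^{-\gamma/K})$.

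(b) Take $h^2=cp_0^\alpha$. The variance bound passes to complementary counts and to monotone limits, so $U_k$ and $L_k$ have variance at most $h^2$. Hence $W_k$ has variance at most $9h^2$ and mean at most $(1-\eps k)h$. By Chebyshev's inequality,
\[
\PP\big(D_\eps>(1+x)h\big)\le\sum_{k\ge0}\frac9{(x+\eps k)^2}\longrightarrow0\qquad\text{as }x\to\infty.
\]
If $R/h\to\infty$ in probability, then \eqref{e:key} gives $\FDP\le q+\eps+o_p(1)$, and $\eps$ is arbitrary. \done

\subsubsection{Proof of Proposition \ref{p:mds}}
The rates sum to $1$, and the null rates sum to $w$. Every relevant feature has the largest possible rate. So a nonempty output contains $S_1$, and we may order the rates with the nulls in positions $1,\dots,p_0$.

Suppose MDS selects $V\ge1$ nulls. They lie among positions $\ell+1,\dots,p_0$. The first $\ell+1$ rates sum to more than $q$, and the rates outside $T$ sum to at most $q/2$. Therefore
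\[
w>q+(V-1)I_{(\ell+1)}\qquad\text{and}\qquad q<|T|\,I_{(\ell+1)}+q/2.
\]
It follows that $V\le1+2|T|(w-q)/q$. Dividing by $R\ge p_1$ gives the bound for MDS.

If MDS selects nothing, MDS$^+$ returns a set that contains $S_1$ and is contained in every $\wh S_{[i]}$. Its FDP is at most that of each $\wh S_{[i]}$, hence at most $w$. \done

\subsubsection{Proof of Proposition \ref{p:linear}}
Write $s=p_1$, and let $C$ denote constants that depend only on $\kappa$. Put $\wh\Sigma^{(i)}=X^{(i)\top}X^{(i)}/N$ and $\wh\Sigma=\wh\Sigma^{(1)}$. The analysis of one split does not use $s\to\infty$. It also allows $s=0$, provided $\log p=o(n)$.

We use two standard inequalities \citep[Theorems 1.4 and 4.2]{LMPV}.
\begin{itemize}
\item \emph{Matrix deviation.} Let $Q$ have $N$ independent isotropic rows of sub-Gaussian norm at most $\kappa$. Let $\mathcal B\subset\mathbb R^p$ be bounded, and let $z$ be a standard Gaussian vector. For $u\ge0$, with probability at least $1-e^{-u^2}$,
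\[
\sup_{x\in\mathcal B}\big|\|Qx\|_2-\sqrt N\|x\|_2\big|\le C\Big(\E\sup_{x\in\mathcal B}z^\top x+u\sup_{x\in\mathcal B}\|x\|_2\Big).
\]
\item \emph{Bernstein.} An average of $N$ independent centered variables of sub-exponential norm at most $a$ exceeds $t\in(0,a]$ in absolute value with probability at most $2e^{-cNt^2/a^2}$, where $c>0$ is absolute.
\end{itemize}
The next lemma follows the cone and support arguments of \citet{BRT}. We center them at the population Lasso, an idea used by \citet{vdG}, so that one set $T$ serves all splits.

\begin{lemma}\label{l:lasso}
Under Assumption \ref{as:lin}, there is a nonrandom set $T$ with $|T|\le Cs$ such that, for large $n$, with probability at least $1-Cp^{-\nu-2}$,
\begin{equation}\label{e:lasso}
\|\wh\beta^{(1)}-\beta^\star\|_2\le C\lambda\sqrt s,\qquad|\mathcal L\setminus T|\le qs/4,\qquad\tfrac1{2\kappa}I\preceq\wh\Sigma^{(2)}_{\mathcal L\mathcal L}\preceq2\kappa I.
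\end{equation}
\end{lemma}

\noindent\textit{Proof of Lemma \ref{l:lasso}.}
Let $b$ minimize $\frac12(b-\beta^\star)^\top\Sigma(b-\beta^\star)+\lambda\|b\|_1$. Then $g=\Sigma(\beta^\star-b)$ is a subgradient of $\lambda\|\cdot\|_1$ at $b$. That is, $|g_j|\le\lambda$ and $g_jb_j=\lambda|b_j|$. Dropping the nonpositive terms with $j\in S_0$ gives
\[
\kappa^{-1}\|\beta^\star-b\|_2^2\le g^\top(\beta^\star-b)\le\lambda\sqrt s\,\|\beta^\star-b\|_2.
\]
So $\|\beta^\star-b\|_2$ and $\|g\|_2$ are at most $C\lambda\sqrt s=o(1)$. The set $T=\{j:|g_j|>\lambda/2\}$ therefore has at most $Cs$ elements, and $b$ vanishes outside it.

Let $\xi=X^{(1)\top}(y^{(1)}-X^{(1)}b)/N-g$ and $\delta=A_1\sqrt{\log p/n}$. If $A_1=A_1(\kappa,\nu)$ is large, then with probability at least $1-Cp^{-\nu-2}$,
\begin{equation}\label{e:good}
\|\xi\|_\infty\le\delta,\qquad\big|(v^\top\wh\Sigma^{(i)}v)^{1/2}-(v^\top\Sigma v)^{1/2}\big|\le\delta\|v\|_1\quad\text{for all }v\text{ and }i=1,2.
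\end{equation}
The first bound is Bernstein's inequality, since each $\xi_j$ averages centered products of two variables with sub-Gaussian norm at most $C$. The second is the matrix deviation inequality for $Q=X^{(i)}\Sigma^{-1/2}$ and $\mathcal B=\{\Sigma^{1/2}v:\|v\|_1\le1\}$. Here the expected supremum is at most $\sqrt{2\kappa\log(2p)}$ and the radius is at most $\sqrt\kappa$. Work on the event \eqref{e:good}, and take $A_0\ge4A_1$, so that $\lambda\ge4\delta$. Since $\delta\sqrt s\to0$, for large $n$ we have
\begin{equation}\label{e:cone}
\tfrac1{2\kappa}\|v\|_2^2\le v^\top\wh\Sigma^{(i)}v\le2\kappa\|v\|_2^2\qquad\text{whenever }\|v\|_1\le C\sqrt s\,\|v\|_2.
\end{equation}

Put $\Delta=\wh\beta^{(1)}-b$. By optimality, $\wh g=g+\xi-\wh\Sigma\Delta$ is a subgradient of $\lambda\|\cdot\|_1$ at $\wh\beta^{(1)}$. Hence $(\wh g_j-g_j)\Delta_j$ is nonnegative for every $j$, and at least $\lambda|\Delta_j|/2$ for $j\notin T$. Summing gives $\Delta^\top\wh\Sigma\Delta+2\delta\|\Delta_{T^c}\|_1\le\delta\|\Delta\|_1$, and so
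\[
\Delta^\top\wh\Sigma\Delta+\delta\|\Delta\|_1\le2\delta\|\Delta_T\|_1\le C\delta\sqrt s\,\|\Delta\|_2.
\]
Thus \eqref{e:cone} applies to $\Delta$, and
\begin{equation}\label{e:delta}
\|\Delta\|_2+(\Delta^\top\wh\Sigma\Delta)^{1/2}\le C\delta\sqrt s.
\end{equation}
The first claim follows by the triangle inequality.

Let $r=|\mathcal L\setminus T|$. For $j\in\mathcal L\setminus T$ we have $|\wh g_j|=\lambda$, so $|(\wh\Sigma\Delta)_j|\ge\lambda/4$. Let $v$ carry the signs of these $r$ entries and vanish elsewhere. By Cauchy--Schwarz, \eqref{e:good} and \eqref{e:delta},
\[
r\lambda/4\le v^\top\wh\Sigma\Delta\le(\sqrt{\kappa r}+\delta r)\,C\delta\sqrt s.
\]
For large $n$ the term $Cr\delta^2\sqrt s$ is at most $r\lambda/8$. Hence $r\le C(\delta/\lambda)^2s$, which is at most $qs/4$ when $A_0$ is large. In particular $|\mathcal L|\le Cs$, and \eqref{e:cone} gives the last claim. \done

\noindent\textit{Proof of Proposition \ref{p:linear}.}
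Fix $\eps\in(0,1)$ and one split. We claim that, with probability at least $1-Cp^{-\nu-2}$,
\begin{equation}\label{e:one}
S_1\subseteq\wh S,\qquad|\wh S\setminus T|\le qs/4,\qquad V\le(1+\eps)qR+D,
\end{equation}
for a random variable $D\ge0$ with $\E e^{c_\eps D}\le C_\eps$.

Let $D=D_\eps$ on the event \eqref{e:lasso}, and $D=0$ otherwise. On that event, the last two statements in \eqref{e:one} follow from $\wh S\subseteq\mathcal L$ and \eqref{e:key}. Now condition on a value of $(X^{(1)},y^{(1)},X^{(2)})$ satisfying \eqref{e:lasso}. The signal strength condition gives $S_1\subseteq\mathcal L$. The least squares error on $\mathcal L$ is therefore centered Gaussian, with covariance $\sigma^2(N\wh\Sigma^{(2)}_{\mathcal L\mathcal L})^{-1}$. This matrix has condition number at most $4\kappa^2$, so the corresponding correlation matrix has norm at most $4\kappa^2$. Each null $M_j$ is zero or an odd function of the $j$th error. Proposition \ref{p:excess}(a) now gives the moment bound on $D$.

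It remains to show $S_1\subseteq\wh S$ when $s\ge1$. The least squares errors have variances at most $C/n$. They are thus all at most $\lambda$ in absolute value, except with probability $2p^{-\nu-2}$. Both estimates are then within $\eta=C\lambda\sqrt s$ of $\beta^\star$ in every coordinate, while $|\beta^\star_j|>2\eta$ on $S_1$ for large $n$. So $|M_j|\le f(\eta,\eta)$ on $S_0$, and $M_j>f(\eta,\eta)$ on $S_1$. No statistic lies below $-f(\eta,\eta)$, which gives $\tau\le f(\eta,\eta)$ and proves the claim.

Since $m\le p^\nu$, \eqref{e:one} holds for all $m$ splits with probability tending to one. Their average FDP then satisfies
\begin{equation}\label{e:w}
w\le q+\eps+\overline D/s,
\end{equation}
where $\overline D$ is the average of the $m$ variables $D$. By convexity, $\E e^{c_\eps\overline D}\le C_\eps$. As $s\to\infty$ and $\eps$ is arbitrary, $w\le q+o_p(1)$. Taking $m=1$ proves the result for DS. Proposition \ref{p:mds}, with $|T|\le Cs$, proves it for MDS and MDS$^+$. \done

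\subsubsection{Proof of Proposition \ref{p:graph}}
The regression of $X_j$ on the other variables has $s_j$ nonzero coefficients $-\Lambda_{jk}/\Lambda_{jj}$ and independent Gaussian noise of variance $1/\Lambda_{jj}$. Its design is Gaussian, with covariance a principal submatrix of $\Sigma$. Since $\Lambda_{jj}\in[1/\kappa,\kappa]$, Assumption \ref{as:lin} holds uniformly in $j$. Thus, with probability $1-O(1/p)$, \eqref{e:one} holds at level $q/2$ for all $mp$ pairs of a vertex and a split. On this event DS and MDS$^+$ select every true edge.

The exponential moment bound and a union bound give $\max_j\overline D_j=O_p(\log p)=o_p(\min_js_j)$. By \eqref{e:w} and Proposition \ref{p:mds}, each of the three procedures has nodewise proportions satisfying $\max_j\FDP_j\le q/2+o_p(1)$. Let $V_j$ and $R_j$ be the nodewise counts. As \citet{DLXL} observe, there are at most $\sum_jV_j$ false edges, and $\sum_jR_j\le2|\wh E|$. Hence
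\[
\FDP\le2\max_j\FDP_j\le q+o_p(1).
\]

For DS we may instead sum \eqref{e:one} over the vertices. Since $|\wh E|\ge|E|$, this gives
\[
\FDP\le(1+\eps)q+\frac{\sum_jD_j}{|E|}=(1+\eps)q+O_p\big(p/|E|\big),
\]
so $|E|/p\to\infty$ suffices. \done

\end{document}
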